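\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Xs}{\mathsf X}
\newcommand{\Ys}{\mathsf Y}
\newcommand{\Us}{\mathsf U}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[Identifiability from $p+q+1$ observations]{Identifiability of linearly observation-driven models from $p+q+1$ consecutive observations}
\author{Claude}
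\date{Autonomous unpublished manuscript}

\begin{abstract}
Douc, Roueff and Sim showed that a linearly observation-driven model of order $(p,q)$ is identified by the law of the whole observed sequence when two polynomials are coprime. Their theorem assumes stationarity, invertibility and a logarithmic moment. We prove that, for a class of models including GARCH, INGARCH and the mixed and log-linear Poisson autoregressions, none of these assumptions is needed, and that the law of $p+q+1$ consecutive observations suffices. The initial hidden state may have an arbitrary unknown distribution, and the number $p+q+1$ cannot be lowered. For GARCH and mixed Poisson models, under a first moment condition, the same window also identifies an unknown innovation distribution. For general observation kernels, we extend the stationary theorem to unit roots and show that it extends no further.
\end{abstract}

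\subjclass[2020]{Primary: 62M10; Secondary: 60J05, 62M05.}
\keywords{identifiability, observation-driven models, initial conditions, time series of counts}
\maketitle

\section{Introduction}

In an observation-driven model \cite{cox}, each observation is drawn from a distribution indexed by a hidden variable, and this variable is then updated by a deterministic rule. When the rule is affine, the model is called \emph{linearly observation-driven} (LODM). This class contains the GARCH model \cite{bollerslev}, its integer-valued versions \cite{ferland,silva} and the log-linear Poisson autoregression \cite{ft}.

For GARCH$(p,q)$, a sufficient condition for identifiability is that the two polynomials built from the coefficients have no common root \cite{bhk}. Douc, Roueff and Sim \cite[Theorems~17 and~18]{drs} proved that this condition is sufficient for general scalar and vector LODMs, and necessary at interior points of the parameter set. Theirs is the closest earlier work, and the most general result known to us. It compares the laws of entire bi-infinite sequences, and it imposes three conditions on every parameter: there is a unique stationary solution, the recursion forgets its starting point (invertibility), and a logarithmic moment is finite. The hidden variable is then a function of the infinite observed past.

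Here we observe a finite window and let the hidden state start from an arbitrary unknown distribution. The hidden variable is then in general not a function of the data. Our results for scalar models are the following.
\begin{enumerate}
\item Under the same coprimeness condition, the law of $p+q+1$ consecutive observations determines the parameter, with no stationarity, invertibility or moment assumption (Theorem~\ref{thm:main}). This holds when the hidden variable is bounded below and the observation kernel has a positive density and identifiable mixtures. It also holds for the log-linear Poisson model with arbitrary real coefficients. A shorter window does not suffice (Proposition~\ref{prop:converse}).
\item For GARCH models with finite variance and mixed Poisson models with finite mean, the same window determines the parameter together with the innovation distribution, which is left nonparametric (Theorem~\ref{thm:unknown}).
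\item For all the kernels considered in \cite{drs}, the stationary sufficiency theorem holds without uniqueness, without moments and with roots on the unit circle (Theorem~\ref{thm:stat}).
\end{enumerate}
The first result asks more of the kernel than \cite{drs} does. Proposition~\ref{prop:counter} shows that some restriction of this kind is unavoidable, and that the root condition in the third result is sharp. We also treat vector models and a threshold model, but not exogenous covariates.

Finite windows have been used before under moment conditions. The closed-form GARCH$(1,1)$ estimator of \cite{kl} rests on two autocorrelations of the squares, hence on three consecutive observations, and requires stationarity and a fourth moment. Explosive GARCH$(1,1)$ is studied in \cite{jr} along a single long trajectory, and \cite{sorokin} shows that stationary volatility models need not be invertible. The recent work \cite{ws} takes injectivity of the law of a finite window as an assumption. An unrestricted initial distribution is the natural setting for many independent short series, and it is known to obstruct identification in binary panels \cite{ht}. Our starting point is the classical identifiability of Poisson and scale mixtures \cite{teicher}.

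Section~\ref{sec:prelim} sets up the notation and Section~\ref{sec:examples} presents the examples. The results are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:appli}. The longer proofs are gathered in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model and its solutions}
We write $u_{k:m}=(u_k,\dots,u_m)$, which is empty if $k>m$. Fix positive integers $p,q,d,\ell$, Borel sets $\Xs\subset\RR^d$ and $\Us\subset\RR^\ell$, a standard Borel space $\Ys$ and a measurable map $\Upsilon:\Ys\to\Us$. An \emph{observation kernel} is a probability kernel $G$ from $\Xs$ to $\Ys$. A \emph{parameter} is a tuple $\theta=(\omega,A_{1:p},B_{1:q})$ with $\omega\in\RR^d$, $A_i\in\RR^{d\times d}$ and $B_j\in\RR^{d\times\ell}$, such that $\omega+\sum_iA_ix_i+\sum_jB_ju_j\in\Xs$ whenever $x_i\in\Xs$ and $u_j\in\Us$. We let $\Theta$ be the set of \emph{all} parameters. In the \emph{scalar} case $d=\ell=1$ we write $a_i,b_j$ for $A_i,B_j$.

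\begin{definition}\label{def:sol}
Let $\pi$ be a probability on $\Xs^p\times\Us^{q-1}$. A \emph{solution} with parameter $\theta$, kernel $G$ and initial law $\pi$ is a process such that $Z_1:=(X_{(2-p):1},U_{(2-q):0})$ has law $\pi$ and, for $k\ge1$,
\begin{equation}\label{eq:model}
\begin{split}
&Y_k\mid\cF_k\sim G(X_k;\cdot),\qquad U_k=\Upsilon(Y_k),\\
&X_{k+1}=\omega+\sum_{i=1}^pA_iX_{k+1-i}+\sum_{j=1}^qB_jU_{k+1-j},
\end{split}
\end{equation}
where $\cF_k=\sigma(Z_1,Y_{1:(k-1)})$. A \emph{stationary solution} is a stationary process satisfying \eqref{eq:model} for all $k\in\ZZ$, with $\cF_k=\sigma(X_j,Y_{j-1}:j\le k)$.
\end{definition}

A stationary solution, seen from time $1$ on, is a solution. When two solutions are compared, the objects attached to the second one carry a prime.

\begin{definition}
For a given kernel $G$, a parameter $\theta$ is \emph{identifiable from $n$ observations} if, for all $\theta'\in\Theta$ and all initial laws $\pi,\pi'$, equality of the laws of $Y_{1:n}$ under $(\theta,\pi)$ and $(\theta',\pi')$ implies $\theta'=\theta$.
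\end{definition}

The following non-degeneracy assumption is (L-2) in \cite{drs}.
\begin{enumerate}
\item[(A-1)] For every $x\in\Xs$, the image of $G(x;\cdot)$ under $\Upsilon$ is not carried by an affine hyperplane of $\RR^\ell$.
\end{enumerate}

\subsection{Iterating the recursion}
Define two matrix polynomials and a power series by
\[
P(z)=\sum_{i=0}^pP_iz^i=I-\sum_{i=1}^pA_iz^i,\quad Q(z)=\sum_{j=1}^qB_jz^j,\quad R=P^{-1}Q=\sum_{j\ge1}R_jz^j.
\]
With $L$ the lag operator, the recursion reads
\begin{equation}\label{eq:rec}
P(L)X_t=\omega+Q(L)U_t,\qquad t\ge2.
\end{equation}
For $k\geq1$, we remove from $X_t$ the contribution of $U_k,U_{k+1},\dots$ by setting
\begin{equation}\label{eq:S}
S_{k,t}=X_t-\sum_{j=k}^{t-1}R_{t-j}U_j .
\end{equation}
Thus $S_{k,t}=X_t$ for $t\le k$. Since $PR=Q$,
\begin{equation}\label{eq:Srec}
\sum_{i=0}^pP_iS_{k,t-i}=\omega+\sum_{j=1}^qB_jU_{t-j}\one_{\{t-j<k\}},\qquad t\ge2.
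\end{equation}
By induction on $t$, every $S_{k,t}$ is $\cF_k$-measurable.

\subsection{The coprimeness condition}
Consider the polynomials $\tilde P(\lambda)=\lambda^pP(1/\lambda)$ and $\tilde Q(\lambda)=\lambda^qQ(1/\lambda)$. The condition of \cite{drs} on a parameter $\theta$ is
\begin{enumerate}
\item[(C)] $\tilde P$ and $\tilde Q$ are left coprime, that is, $\tilde PM+\tilde QN=I$ for some matrix polynomials $M$ and $N$.
\end{enumerate}
In the scalar case, it says that $\lambda^p-\sum_ia_i\lambda^{p-i}$ and $\sum_jb_j\lambda^{q-j}$ have no common complex root. The next lemma is standard algebra; its second part is \cite[Lemma~16(i)]{drs}.

\begin{lemma}\label{lem:alg}
Let $(P,Q)$ and $(P',Q')$ be two pairs of the above form.
\begin{enumerate}
\item[(i)] If $R_j=R'_j$ for all $j\le dp+q$, then $R=R'$.
\item[(ii)] If $R=R'$ and the first pair satisfies \textup{(C)}, then $(P,Q)=(P',Q')$.
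\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the polynomial $(\det P)P'(R-R')=P'\operatorname{adj}(P)Q-(\det P)Q'$ has degree at most $dp+q$ and is $O(z^{dp+q+1})$, so it vanishes. In (ii), $\tilde P'\tilde P^{-1}=\tilde P'M+\tilde Q'N$ is a polynomial that tends to $I$ at infinity, so it equals $I$.
\end{proof}

\begin{lemma}\label{lem:close}
Assume \textup{(A-1)} and let $n=dp+q+1$. Suppose that a solution with parameter $\theta$ also satisfies $P'(L)X_n=\omega'+Q'(L)U_n$ a.s., for some $\theta'\in\Theta$. Then $R=R'$. If $\theta$ satisfies \textup{(C)}, then $\theta=\theta'$.
\end{lemma}
\begin{proof}
Let $\sum_jC_jz^j=P'R-Q'=P'(R-R')$. Substituting \eqref{eq:S} with $k=1$ shows that $\sum_{j=1}^{n-1}C_jU_{n-j}$ is a.s.\ equal to an $\cF_1$-measurable variable. If $j\le n-1$ were the first index with $C_j\ne0$, then $C_jU_{n-j}$ would be a.s.\ equal to an $\cF_{n-j}$-measurable variable, contrary to (A-1). Hence $R_j=R_j'$ for $j\le n-1$, and Lemma~\ref{lem:alg} applies. Under (C), subtracting the two recursions gives $\omega=\omega'$.
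\end{proof}

\section{Examples}\label{sec:examples}

The three families below are scalar.

\subsection{GARCH}
Here $\Xs=(0,\infty)$, $\Ys=\RR$, $\Us=[0,\infty)$ and $\Upsilon(y)=y^2$. A \emph{GARCH kernel} is the law $G(x;\cdot)$ of $\sqrt x\,\zeta$, where $\EE\zeta^2=1$ and $\zeta$ has a positive density on $\RR$. We denote the law of $\zeta^2$ by $\eta$.

\subsection{Mixed Poisson autoregressions}
Here $\Xs=(0,\infty)$, $\Ys=\Us=\ZZ_{\ge0}$ and $\Upsilon(y)=y$. A \emph{mixed Poisson kernel} is
\[
G(x;\{y\})=\int\frac{(xv)^y}{y!}\,e^{-xv}\,\eta(\dd v),
\]
where $\eta$ is any probability on $[0,\infty)$ with mean one. A point mass gives INGARCH, a gamma law gives the negative binomial model, and an atom at zero gives zero inflation. In this family and the previous one, $\Theta$ contains every $\theta$ with $\omega>0$, $a_i\ge0$ and $b_j\geq0$.

\subsection{The log-linear Poisson autoregression}
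Here $\Xs=\RR$, $\Ys=\ZZ_{\ge0}$, $\Us=[0,\infty)$, $\Upsilon(y)=\log(1+y)$, and $G(x;\cdot)$ is the Poisson law with mean $e^x$. The parameter set is $\Theta=\RR^{1+p+q}$.

\section{Main results}\label{sec:main}

\subsection{Known observation kernel}
For a finite measure $\mu$ on $\Xs$, write $\mu G=\int G(x;\cdot)\,\mu(\dd x)$. We use three further assumptions, none of which restricts the parameter or the initial law.
\begin{enumerate}
\item[(A-2)] $G(x;\dd y)=g(x,y)\,\nu(\dd y)$, with $\nu$ $\sigma$-finite and $g$ positive and measurable.
\item[(A-3)] The map $\mu\mapsto\mu G$ is one-to-one on finite measures.
\item[(A-4)] Every coordinate is bounded below on $\Xs$.
\end{enumerate}
The first two families of Section~\ref{sec:examples} satisfy (A-1)--(A-4). The log-linear model satisfies (A-1)--(A-3) only. This is checked in Section~\ref{sec:appli}.

\begin{theorem}\label{thm:main}
Suppose either that \textup{(A-1)--(A-4)} hold, or that the model is the log-linear Poisson autoregression. Let $n=dp+q+1$. Consider two solutions with kernel $G$, arbitrary parameters $\theta,\theta'\in\Theta$ and arbitrary initial laws, under which $Y_{1:n}$ has the same law. Then $R=R'$, and $(X_{1:n},Y_{1:n})$ has the same law under both solutions. If $\theta$ satisfies \textup{(C)}, then $\theta=\theta'$.
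\end{theorem}

The proof uses the following lemma, by which each identified coefficient of $R$ reveals one more hidden variable.

\begin{lemma}\label{lem:peel}
Assume \textup{(A-3)} and let $1\le m\le n$ be any integers. Suppose that two solutions with kernel $G$ give the same law to $Y_{1:n}$, and that $R_j=R'_j$ for $j<m$. Then they give the same law to $(Y_{1:n},X_{(n-m+1):n})$.
\end{lemma}
\begin{proof}
We use downward induction. Let $n-m<k\le n$, and suppose that $(Y_{1:n},X_{(k+1):n})$ has the same law under both solutions, which is true for $k=n$. Put $T=(Y_{1:(k-1)},S_{k,k+1},\dots,S_{k,n})$. Only the common coefficients $R_1,\dots,R_{n-k}$ enter its definition, so $(T,Y_k)$ has the same law under both solutions. Since $T$ is $\cF_k$-measurable, for every measurable set $D$,
\[
\PP(T\in D,\,Y_k\in\cdot)=\mu_DG,\qquad\text{where }\mu_D=\PP(T\in D,\,X_k\in\cdot).
\]
By (A-3), $(T,S_{k,k})=(T,X_k)$ has the same law under both solutions. Given this pair, $(X_{k:n},Y_{k:n})$ is generated by setting $X_t=S_{k,t}+\sum_{j=k}^{t-1}R_{t-j}U_j$ and drawing $Y_t$ from $G(X_t;\cdot)$, for $t=k,\dots,n$. This mechanism is common to the two solutions. Hence so is the law of $(Y_{1:n},X_{k:n})$.
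\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is enough to prove that $R=R'$. Indeed, Lemma~\ref{lem:peel} with $m=n$ then identifies the law of $(X_{1:n},Y_{1:n})$, and Lemma~\ref{lem:close} gives the last assertion. The log-linear case is treated in Section~\ref{sec:loglin}, so we assume (A-1)--(A-4).

Let $\Pi_y$ be the conditional law of $X_n$ given $Y_{1:(n-1)}=y$, and let $\underline x(y)$ be the vector of the essential infima of the coordinates under $\Pi_y$. By (A-2), the law of $(Z_1,Y_{1:(n-1)})$ has a positive density with respect to $\pi\otimes\nu^{\otimes(n-1)}$. Thus, for $\nu^{\otimes(n-1)}$-almost every $y$, the conditional law of $Z_1$ is equivalent to $\pi$. As $S_{1,n}$ is a function of $Z_1$, \eqref{eq:S} gives, for these $y$,
\begin{equation}\label{eq:edge}
\underline x(y)=\underline s+\sum_{j=1}^{n-1}R_{n-j}\Upsilon(y_j),
\end{equation}
where $\underline s$ is the coordinatewise essential infimum of $S_{1,n}$ under $\pi$. It does not depend on $y$, and it is finite by (A-4).

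Lemma~\ref{lem:peel} with $m=1$ gives $\Pi_y=\Pi'_y$, hence $\underline x(y)=\underline x'(y)$, for almost every $y$. By Fubini's theorem, $(R_j-R'_j)\Upsilon$ is $\nu$-a.e.\ constant for each $j\le n-1$. By (A-1), $R_j=R'_j$ for these $j$, and Lemma~\ref{lem:alg} gives $R=R'$.
\end{proof}

In the scalar case, both (C) and the length of the window are necessary. The part of the next result that concerns (C) uses the perturbation of a common factor from \cite{drs}.

\begin{proposition}\label{prop:converse}
Consider a scalar model with $0\in\Us$ and any kernel. Let $\theta\in\Theta$ satisfy $P(1)c=\omega$ for some $c\in\Xs$. Suppose that $n\le p+q$, or that \textup{(C)} fails and $n$ is arbitrary. Then there is a line through $\theta$ on which all the elements of $\Theta$ give the same law to $Y_{1:n}$ when started from $Z_1=(c,\dots,c,0,\dots,0)$.
\end{proposition}
\begin{proof}
Given $(a'_{1:p},b'_{1:q})$, set $\omega'=P'(1)c$. Then $S'_{1,t}=c$ for all $t$ by \eqref{eq:Srec}, so the law of $Y_{1:n}$ depends only on $R'_1,\dots,R'_{n-1}$. These equal $R_1,\dots,R_{n-1}$ if and only if $P'R-Q'=O(z^n)$. This is a system of $n-1$ affine equations in the $p+q$ unknowns $(a'_{1:p},b'_{1:q})$, and it is solved by $(a_{1:p},b_{1:q})$. If $n\le p+q$, its solutions contain a line through that point.

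If (C) fails, write $\tilde P=HP^\circ$ and $\tilde Q=HQ^\circ$, with $H$ real, monic and non-constant. The pairs $((H+t)P^\circ,(H+t)Q^\circ)$, $t\in\RR$, form a line along which $R'=R$.
\end{proof}

\subsection{Unknown innovation distribution}
In \cite{drs} the kernel may depend on an unknown parameter. With a random initial state this creates a new difficulty, since dispersion of the hidden variable can be mistaken for dispersion of the innovation. The same window nevertheless separates the two.

\begin{theorem}\label{thm:unknown}
Let $G,G'$ be two GARCH kernels or two mixed Poisson kernels. Let $\theta,\theta'$ have positive intercepts and nonnegative coefficients, and let $\theta$ satisfy \textup{(C)}. Put $n=p+q+1$. Suppose that two solutions associated with $(\theta,G)$ and $(\theta',G')$, with arbitrary initial laws, give the same law to $Y_{1:n}$.
\begin{enumerate}
\item[(i)] We have $a'_{1:p}=a_{1:p}$ and $b'_{1:q}=\kappa\,b_{1:q}$ for some $\kappa>0$.
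\item[(ii)] If $\EE U_k<\infty$ for $1\le k\le n$, then $\theta=\theta'$ and $G=G'$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:unknown}.

\begin{remark}
The condition in (ii) bears on the observed law only. It holds for every value of the coefficients, explosive ones included, as soon as $Z_1$ is integrable. We do not know whether it can be removed.
\end{remark}

\subsection{General observation kernels}
We now drop (A-2)--(A-4) and return to the stationary setting.

\begin{theorem}\label{thm:stat}
Let $(G^\varphi)$ be a family of kernels satisfying \textup{(A-1)}, such that $(\varphi,x)\mapsto G^\varphi(x;\cdot)$ is one-to-one. Consider two stationary solutions associated with $(\theta,\varphi)$ and $(\theta',\varphi')$, under which $(Y_k)_{k\in\ZZ}$ has the same law. Suppose that $\det P$ and $\det P'$ do not vanish in the open unit disc. Then $\varphi=\varphi'$ and $R=R'$. If $\theta$ satisfies \textup{(C)}, then $\theta=\theta'$.
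\end{theorem}

This contains the sufficiency part of \cite[Theorems~17 and~18]{drs}, which also excludes zeros on the unit circle and assumes uniqueness of the stationary solution and a logarithmic moment. The proof is in Section~\ref{sec:stat}. The following examples, established in Section~\ref{sec:counter}, mark the limits of Theorems~\ref{thm:main} and~\ref{thm:stat}. In both, $\Upsilon(y)=y$.

\begin{proposition}\label{prop:counter}\leavevmode
\begin{enumerate}
\item[(i)] Let $\Xs=\Ys=\Us=\RR$, $G(x;\cdot)=\mathcal N(x,1)$ and $p=q=2$. For $c\ne0$, the parameters $\theta_c=(0,c,1,-c,-1)$ and $\theta_{-c}$ satisfy \textup{(C)}, and they have stationary solutions with the same law of $(Y_k)_{k\in\ZZ}$.
\item[(ii)] Let $\Xs=[0,\infty)$, $\Ys=\Us=\{0,1\}$, $G(x;\{1\})=1/(1+e^{-x})$, $p=q=1$ and $\theta=(1,\frac12,1)$. Let the support of $\pi$ contain an open interval. For every $n$ and every $\theta'$ close enough to $\theta$, there is an initial law $\pi'$ such that $(\theta,\pi)$ and $(\theta',\pi')$ give the same law to $Y_{1:n}$.
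\end{enumerate}
\end{proposition}

\begin{remark}
In (i), (A-1)--(A-3) hold, so (A-4) cannot simply be omitted from Theorem~\ref{thm:main}. Moreover, the zeros of $P(z)=1-cz-z^2$ tend to $\pm1$ as $c\to0$, so the unit disc in Theorem~\ref{thm:stat} cannot be replaced by a disc of smaller radius. In (ii), (A-1), (A-2), (A-4) and (C) hold, and the recursion is a contraction. Hence (A-3) cannot be weakened to the injectivity of $x\mapsto G(x;\cdot)$, however long the window.
\end{remark}

\section{Applications}\label{sec:appli}

\subsection{The models of Section~\ref{sec:examples}}
For finite measures $\alpha,\beta$ on $[0,\infty)$, let $\alpha\circledast\beta$ be the image of $\alpha\otimes\beta$ under multiplication. The first two assertions of the next lemma are classical facts on mixtures, see \cite{teicher}.

\begin{lemma}\label{lem:mix}\leavevmode
\begin{enumerate}
\item[(i)] Let $\rho$ be a probability on $[0,\infty)$ with finite positive mean. If $\alpha\circledast\rho=\beta\circledast\rho$, then $\alpha=\beta$.
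\item[(ii)] Let $G,G'$ be two GARCH kernels or two mixed Poisson kernels. If $\alpha G=\alpha'G'$, then $\alpha\circledast\eta=\alpha'\circledast\eta'$.
\item[(iii)] If in addition $\beta G=\beta'G'$, then $\alpha\circledast\beta'=\alpha'\circledast\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $M_\rho(s)=\int_{(0,\infty)}x^s\rho(\dd x)$ is continuous on the strip $0\le\Re s\le1$, holomorphic inside, and not identically zero. By the reflection principle, it cannot vanish on a segment of the imaginary axis. Since $M_\alpha M_\rho=M_\beta M_\rho$ on this axis, $M_\alpha=M_\beta$ there, by continuity. Uniqueness of Fourier transforms gives $\alpha=\beta$ on $(0,\infty)$. The total masses agree as well, so $\alpha=\beta$.

(ii) For a GARCH kernel, $\alpha\circledast\eta$ is the image of $\alpha G$ under $y\mapsto y^2$. For a mixed Poisson kernel, its Laplace transform at $s\in(0,1)$ is $\sum_y(1-s)^y\alpha G(\{y\})$.

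(iii) By (ii), $\alpha\circledast\beta'\circledast\eta\circledast\eta'=\alpha'\circledast\beta\circledast\eta\circledast\eta'$. Apply (i) with $\rho=\eta\circledast\eta'$.
\end{proof}

Assertions (i) and (ii) give (A-3) for GARCH and mixed Poisson kernels. They also give it for the log-linear kernel, after the change of variable $x\mapsto e^x$. Assumptions (A-1) and (A-2) are immediate, with $\nu$ the Lebesgue or the counting measure, and so is (A-4) for the first two families. Theorem~\ref{thm:main} and Proposition~\ref{prop:converse}, with $c=\omega/P(1)$, now yield the following.

\begin{corollary}
In each model of Section~\ref{sec:examples}, a parameter $\theta\in\Theta$ is identifiable from $n$ observations if
\[
\theta\text{ satisfies \textup{(C)}}\qquad\text{and}\qquad n\ge p+q+1 .
\]
These two conditions are also necessary when $\theta$ is interior to $\Theta$ and $\sum_ia_i<1$. In the log-linear model they are necessary whenever $\sum_ia_i\ne1$.
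\end{corollary}

\subsection{Vector examples}
In the power GARCH model of \cite{hz} with known exponent $\delta>0$, one has $Y_k=X_k^{1/\delta}\zeta_k$ with $X_k>0$, and $\Upsilon(y)=((y^+)^\delta,(y^-)^\delta)$. Thus $d=1$ and $\ell=2$. If $\zeta_k$ has a known positive density and a finite mean, then (A-1)--(A-4) hold; for (A-3), apply Lemma~\ref{lem:mix}(i) to $|Y_k|$. Under (C), $p+q+1$ observations therefore suffice.

For a $d$-variate INGARCH model with conditionally independent Poisson coordinates, (A-3) follows from the uniqueness of multivariate Laplace transforms. Under (C), $dp+q+1$ observations suffice. We do not claim that the window is optimal in these two examples.

\subsection{The threshold Poisson autoregression}
The argument behind \eqref{eq:edge} also applies to the non-linear model of \cite{wang}. There, $Y_k$ is conditionally Poisson with mean $X_k$, and $X_{k+1}=\psi_{Y_k}(X_k)$, where
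\[
\psi_y(x)=(\omega_1+a_1x+b_1y)\one_{\{y\le r\}}+(\omega_2+a_2x+b_2y)\one_{\{y>r\}},
\]
with $\omega_i>0$ and $a_i,b_i\ge0$. The next result gives the conclusion of \cite[Theorem~19]{drs} from three observations, with no stability condition.

\begin{proposition}
Suppose that $b_2>0$, or that $b_1>0$ and $r\ge1$. If this model and a second one of the same form, with arbitrary initial laws, give the same law to $Y_{1:3}$, then $\psi_y=\psi'_y$ for all $y$.
\end{proposition}
\begin{proof}
Poisson mixtures are identifiable, so the conditional law of $X_k$ given $Y_{1:(k-1)}$ is the same in both models for $k=1,2,3$. Let $\underline x$ be the essential infimum of $X_1$. Conditioning on observations leaves the null sets of the law of $X_1$ unchanged, and each $\psi_y$ is continuous and nondecreasing. The essential infima of the three conditional laws are therefore $\underline x$, $\psi_{y_1}(\underline x)$ and $\psi_{y_2}(\psi_{y_1}(\underline x))$. It follows that the affine maps $\psi_{y_2}$ and $\psi'_{y_2}$ agree on $\{\psi_y(\underline x):y\ge0\}$. By assumption, this set has at least two points.
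\end{proof}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} in the log-linear case}\label{sec:loglin}
Here the support of the hidden variable may be the whole line, so \eqref{eq:edge} gives no information. Instead, we continue the likelihood analytically in one of the counts and read a coefficient of $R$ from the singularity of $\log(1+y)$ at $y=-1$. We use Carlson's theorem \cite[\S5.81]{titchmarsh}: \emph{a function that is holomorphic on a neighbourhood of $\{\Re s\ge0\}$, is $O(e^{c|s|})$ on this half-plane for some $c<\pi$, and vanishes at $0,1,2,\dots$, vanishes on the half-plane.}

Recall that $n=p+q+1$. Suppose that $R\ne R'$, and let $m$ be the first index such that $\delta:=R_m-R'_m\ne0$.

\medskip\noindent\textbf{Step 1: reduction.}
If $m\ge p+1$, Lemma~\ref{lem:peel} identifies the law of $(Y_{1:n},X_{(n-p):n})$. The first solution then satisfies the recursion of the second at time $n$, and Lemma~\ref{lem:close} gives $R=R'$, a contradiction. Hence $m\le p$.

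Put $k=n-m\ge q+1$ and $S_t=S_{k,t}$. Apply Lemma~\ref{lem:peel} to the windows of lengths $n-1$ and $n$. Since $R_j=R'_j$ for $j<m$, we obtain the equalities in law
\begin{align}
(Y_{1:(k-1)},S_{k:(n-1)})&\overset{\mathrm{law}}=(Y'_{1:(k-1)},S'_{k:(n-1)}),\label{eq:lawa}\\
(Y_{1:k},S_{(k+1):(n-1)},S_n+R_mU_k)&\overset{\mathrm{law}}=(Y'_{1:k},S'_{(k+1):(n-1)},S'_n+R'_mU'_k).\label{eq:lawb}
\end{align}

\medskip\noindent\textbf{Step 2: an exponential moment.}
For an integer $N\geq0$ and $K>0$, consider the $\cF_k$-measurable event
\[
D=\{Y_1=\dots=Y_{k-1}=N\}\cap\{|S_t|\le K\text{ for }k<t<n\}.
\]
We claim that $N$ and $K$ can be chosen so that, under both solutions,
\begin{equation}\label{eq:moment}
\PP(D)>0\qquad\text{and}\qquad\EE[\one_De^{-X_k}]<\infty .
\end{equation}
Since $S_k=X_k$, \eqref{eq:lawa} shows that these two quantities are the same under both solutions. It is thus enough to treat one of them.

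The coefficient of $z^m$ in $PP'(R-R')=QP'-Q'P$ is
\[
\delta=\sum_{j=1}^{\min(q,m)}\bigl(b_jP'_{m-j}-b'_jP_{m-j}\bigr).
\]
As $\delta\neq0$, after exchanging the solutions if necessary, $P_{m-j}\ne0$ for some $1\le j\le\min(q,m)$. Write \eqref{eq:Srec} at time $t=n-j$. We have $t\le n-1$, $t\ge p+1$ and $t\ge k\ge q+1$. The equation therefore involves only $S_{1:(n-1)}$ and $U_{1:(k-1)}$, and the coefficient of $S_k=X_k$ in it is $P_{t-k}=P_{m-j}\ne0$. Hence there is a constant $C$, depending only on $\theta$, such that on $D$
\[
|X_k|\le C\Bigl(1+K+\log(1+N)+\sum_{l=1}^{k-1}|X_l|\Bigr).
\]
Take $N\ge C$. Then $\gamma=\sup_x\exp(Nx-e^x+C|x|)/N!$ is finite. Conditioning successively on $\cF_{k-1},\dots,\cF_1$ gives
\[
\EE\prod_{l=1}^{k-1}\one_{\{Y_l=N\}}e^{C|X_l|}\le\gamma^{k-1}.
\]
The second part of \eqref{eq:moment} follows for every $K$. The first part holds for $K$ large, since $\PP(Y_1=\dots=Y_{k-1}=N)>0$.

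\medskip\noindent\textbf{Step 3: analytic continuation.}
For $\tau\in\RR$ and $\Re s\ge-1$, set
\[
\Phi_\tau(s)=\EE\bigl[\one_D\exp(sX_k-e^{X_k}+\ii\tau S_n)\bigr],
\]
and define $\Phi'_\tau$ in the same way from the second solution. By \eqref{eq:moment} and dominated convergence, these functions are continuous in $(\tau,s)$ and holomorphic in $\Re s>-1$. Since $D$ and $S_n$ are $\cF_k$-measurable, for every integer $y\ge0$,
\[
\EE\bigl[\one_D\one_{\{Y_k=y\}}e^{\ii\tau(S_n+R_mU_k)}\bigr]=\frac{(1+y)^{\ii\tau R_m}\,\Phi_\tau(y)}{y!}.
\]
By \eqref{eq:lawb}, the function
\[
F(s)=\frac{(1+s)^{\ii\tau\delta}\,\Phi_\tau(s)-\Phi'_\tau(s)}{\Gamma(1+s)},\qquad\Re s>-1,
\]
defined with the principal branch, vanishes at the nonnegative integers.

Let $s=\sigma+\ii v$ with $\sigma\ge0$. For $\lambda>0$ we have $\lambda^\sigma e^{-\lambda}\le\int_\lambda^\infty w^\sigma e^{-w}\dd w\le\Gamma(1+\sigma)$. Hence $|\Phi_\tau(s)|$ and $|\Phi'_\tau(s)|$ are at most $\Gamma(1+\sigma)$. Also $|(1+s)^{\ii\tau\delta}|\le e^{\pi|\tau\delta|/2}$. Finally, Euler's product gives
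\[
\frac{\Gamma(1+\sigma)^2}{|\Gamma(1+s)|^2}=\prod_{l\ge1}\Bigl(1+\frac{v^2}{(l+\sigma)^2}\Bigr)\le\frac{\sinh\pi v}{\pi v}\le e^{\pi|v|}.
\]
Thus $F(s)=O(e^{\pi|s|/2})$ on $\Re s\geq0$. Carlson's theorem and the identity theorem yield
\begin{equation}\label{eq:branch}
\Phi'_\tau(s)=(1+s)^{\ii\tau\delta}\,\Phi_\tau(s),\qquad\Re s>-1 .
\end{equation}
Now $\Phi_0(-1)>0$, so $\Phi_\tau(-1)\ne0$ for some $\tau\ne0$. For this $\tau$, \eqref{eq:branch} implies that $(1+s)^{\ii\tau\delta}$ has a limit as $s$ decreases to $-1$ along the real axis. This is false, because $\tau\delta\ne0$. Hence $R=R'$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{sec:unknown}
\leavevmode

\medskip\noindent\textbf{Step 1: the coefficients up to scale.}
We keep the notation $\Pi_y$ and $\underline x(y)$ from the proof of Theorem~\ref{thm:main}. Formula \eqref{eq:edge} holds for each solution, with the same $\nu$. The conditional laws of $Y_n$ given $Y_{1:(n-1)}$ agree, so $\Pi_yG=\Pi'_yG'$ for all $y$ outside a null set. For two such points $y$ and $w$, Lemma~\ref{lem:mix}(iii) gives $\Pi_y\circledast\Pi'_w=\Pi'_y\circledast\Pi_w$.

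The essential infimum of a product of independent nonnegative variables is the product of their essential infima. Hence
\[
\underline x(y)\,\underline x'(w)=\underline x'(y)\,\underline x(w).
\]
Since $\underline x\ge\omega>0$ and $\underline x'\ge\omega'>0$, we get $\underline x'=\kappa\,\underline x$ almost everywhere, for a constant $\kappa>0$. By \eqref{eq:edge} and (A-1), $R'_j=\kappa R_j$ for $j\le p+q$. Lemma~\ref{lem:alg}, applied to $(P,Q)$ and $(P',Q'/\kappa)$, proves (i).

\medskip\noindent\textbf{Step 2: the scale and the intercept.}
Assume now that $U_1,\dots,U_n$ are integrable. Under each solution $\EE[U_t\mid\cF_t]=X_t$, so $X_1,\dots,X_n$ are integrable too. With $\cG_k=\sigma(Y_{1:k})$,
\begin{equation}\label{eq:cond}
\EE[X_t\mid\cG_k]=\EE[U_t\mid\cG_k],\qquad1\le k<t\le n .
\end{equation}
The right-hand side is a function of $Y_{1:k}$ that depends only on the law of $Y_{1:n}$. Condition \eqref{eq:rec} at time $n$ on $\cG_q$, under each solution. Since $n-p>q$, we obtain, with $W=\EE[Q(L)U_n\mid\cG_q]$,
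\begin{equation}\label{eq:W}
\omega+W=\EE[P(L)U_n\mid\cG_q]=\omega'+\kappa W\quad\text{a.s.}
\end{equation}

By (C), some $b_j$ is positive. Then $W\ge b_j\EE[U_{n-j}\mid\cG_q]$. Moreover, \eqref{eq:cond} and the recursion give $\EE[U_t\mid\cG_q]\ge b_j\EE[U_{t-j}\mid\cG_q]$ for $q<t\le n$. Iterating, we find $i\ge1$ and $l\in\{1,\dots,q\}$ such that $W\ge b_j^iU_l$. As $U_l$ is unbounded, $W$ is not a.s.\ constant. So \eqref{eq:W} forces $\kappa=1$ and $\omega=\omega'$, that is, $\theta=\theta'$.

\medskip\noindent\textbf{Step 3: the kernel.}
Let $i\in\{0,\dots,p\}$ be the degree of $P$, and put $k=n-i\ge2$. Condition \eqref{eq:rec} at time $n$ on $\cG_k$ and use \eqref{eq:cond}:
\[
P_i\,\EE[X_k\mid\cG_k]=\omega+\EE\Bigl[Q(L)U_n-\sum_{l=0}^{i-1}P_lU_{n-l}\Bigm|\cG_k\Bigr].
\]
Since $P_i\ne0$, the variable $\EE[X_k\mid\cG_k]$ is the same function of $Y_{1:k}$ under both solutions.

Let $\mu$ be the law of $X_k$ and let $\hat\mu(\dd x)=x\,\mu(\dd x)$. Then $\mu G$ is the law of $Y_k$, and $\hat\mu G=\EE[X_k\one_{\{Y_k\in\cdot\}}]$. Hence $\mu G=\mu'G'$ and $\hat\mu G=\hat\mu'G'$. By Lemma~\ref{lem:mix}(iii),
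\[
\hat\mu\circledast\mu'=\hat\mu'\circledast\mu .
\]
Both $\mu$ and $\mu'$ are carried by $[\omega,\infty)$, so $m_j=\int x^{-j}\mu(\dd x)$ and its counterpart $m'_j$ are finite and positive. Integrating $x^{-j}$ in the last display gives $m_{j-1}m'_j=m'_{j-1}m_j$ for $j\ge1$. As $m_0=m'_0=1$, we get $m_j=m'_j$ for all $j$. A bounded variable is determined in law by its moments, so $\mu=\mu'$.

Since $\mu$ has a finite positive mean, Lemma~\ref{lem:mix}(ii) and (i) give $\eta=\eta'$. This settles the mixed Poisson case. In the GARCH case, cancel $\mu$ in the same way from the laws of $(Y_k^+)^2$ and $(Y_k^-)^2$. This identifies the laws of $\zeta^+$ and $\zeta^-$, hence that of $\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{sec:stat}
We first show that a stationary solution with kernel $G$, for which $\det P$ has no zero in the open unit disc, satisfies
\begin{equation}\label{eq:pred}
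\PP(Y_1\in\cdot\mid Y_j,\ j\le0)=G(X_1;\cdot)\quad\text{a.s.}
\end{equation}
The idea that absence of exponential growth forces dependence on the past alone is familiar from Ledrappier's invariance principle \cite{ledrappier}. We give a direct martingale proof.

Let $r=dp+\ell(q-1)$. For $z\in\RR^r$, let $x_t(z)$ be the output at time $t$ of the recursion started from $z$ and fed with $U_{1:(t-1)}$. Thus $x_t(Z_1)=X_t$. The companion matrix of $P$ has spectral radius at most one, so, for a deterministic constant $C$,
\begin{equation}\label{eq:poly}
|x_t(z)-x_t(\tilde z)|\le Ct^r|z-\tilde z|,\qquad t\ge1 .
\end{equation}
Fix a measurable set $E\subset\Ys$, a Lipschitz function $f:\RR^d\to[0,1]$ and a measurable function $h$ with values in $[0,1]$. Put $h_t=h(Y_{t-1},Y_{t-2},\dots)$ and
\[
\Delta_t=\one_E(Y_t)-\PP(Y_t\in E\mid Y_j,\ j<t),\qquad M_n(z)=\sum_{t=1}^nf(x_t(z))\,h_t\Delta_t .
\]
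For fixed $z$, $M_n(z)$ is a martingale in the filtration of $Y$, with increments in $[-1,1]$. Let $\Lambda_n$ be the grid of mesh $n^{-r-1}$ in $[-n,n]^r$, whose cardinality is polynomial in $n$. The Azuma--Hoeffding bound $\EE e^{\lambda M_n(z)}\le e^{n\lambda^2/2}$ and Jensen's inequality give
\[
\EE\max_{z\in\Lambda_n}|M_n(z)|\le\sqrt{2n\log(2|\Lambda_n|)}=o(n).
\]
On the event $\{Z_1\in[-n,n]^r\}$, \eqref{eq:poly} shows that $M_n(Z_1)$ differs by $O(1)$ from the value of $M_n$ at a nearest grid point. The complementary event has probability $o(1)$, and $|M_n(Z_1)|\le n$ always. Hence $\EE M_n(Z_1)=o(n)$.

By stationarity, $\EE M_n(Z_1)=n\,\EE[f(X_1)h_1\Delta_1]$, so the last expectation is zero. As $f$ and $h$ are arbitrary, a monotone class argument gives $\EE[\Delta_1\mid X_1,\,Y_j,\ j\le0]=0$. By \eqref{eq:model}, this is \eqref{eq:pred} on the set $E$. Letting $E$ range over a countable generating algebra proves \eqref{eq:pred}.

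All the spaces are standard Borel, so the two solutions can be realized on one probability space with the same process $Y$. By \eqref{eq:pred} and stationarity, $G^\varphi(X_t;\cdot)=G^{\varphi'}(X'_t;\cdot)$ a.s.\ for every $t$. Hence $\varphi=\varphi'$ and $X_t=X'_t$ a.s., and Lemma~\ref{lem:close} concludes. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:counter}
\leavevmode

\medskip\noindent\textbf{Assertion (i).}
This is an instance of the classical reflection of the roots of a Gaussian moving average \cite{bd}, chosen so that the noise variance does not change. Let $(\varepsilon_k)$ be i.i.d.\ standard normal, and put $X_k=-c\varepsilon_{k-1}-\varepsilon_{k-2}$ and $Y_k=X_k+\varepsilon_k$. Then
\[
X_k=c(X_{k-1}-Y_{k-1})+X_{k-2}-Y_{k-2},
\]
so this is a stationary solution with parameter $\theta_c$. The process $Y$ is centered and Gaussian. Its autocovariances are $2+c^2,\,0,\,-1$ at lags $0,1,2$ and vanish beyond, so its law is even in $c$. Condition (C) holds because $\tilde P-\tilde Q=\lambda^2$ and $\tilde Q(0)=-1$.

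\medskip\noindent\textbf{Assertion (ii).}
As in the analysis of binary panels in \cite{chamberlain}, the point is that the likelihoods are linearly independent functions of the unobserved variable. For a binary word $y$ of length $n$, let $f_y(x)=\PP(Y_{1:n}=y\mid X_1=x)$ under $\theta$. We show by induction on $n$, starting from $f_\emptyset=1$, that these $2^n$ functions are linearly independent.

We have $X_k=2^{1-k}x+c_k(y_{1:(k-1)})$, where $c_k$ is real and one-to-one on $\{0,1\}^{k-1}$. The functions $w\mapsto1/(1+e^{\pm w})$ are meromorphic and have no zeros, and their poles are the odd multiples of $\ii\pi$. For $v\in\{0,1\}^{n-1}$ we have $f_{v0}=f_v-f_{v1}$, so it suffices to prove that the functions $f_v$ and $f_{v1}$ together are independent.

At the complex point $x=2^{n-1}(\ii\pi-c_n(v))$, the imaginary part of $X_k$ is an even multiple of $\pi$ for every $k<n$. So, for every $w\in\{0,1\}^{n-1}$, the function $f_w$ is finite and nonzero there, and $f_{w1}$ has a pole there if and only if $w=v$. In a vanishing linear combination, the coefficient of each $f_{v1}$ is therefore zero. The remaining coefficients vanish by the induction hypothesis.

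By analyticity, the $f_y$ are linearly independent on every open interval, so their Gram matrix with respect to the initial law $\pi$ is invertible. Write $f_y^{\theta'}$ for the corresponding functions under $\theta'$, and $J(\theta')$ for their Gram matrix. By dominated convergence, $J(\theta')$ is continuous, and it is invertible near $\theta$. Put
\[
\alpha=J(\theta')^{-1}\Bigl(\int(f_y-f_y^{\theta'})\,\dd\pi\Bigr)_{y},\qquad\pi'=\Bigl(1+\sum_y\alpha_yf_y^{\theta'}\Bigr)\pi .
\]
As $\theta'\to\theta$ we have $\alpha\to0$, so $\pi'$ is nonnegative for $\theta'$ close to $\theta$. By construction, $\int f_y^{\theta'}\dd\pi'=\int f_y\,\dd\pi$ for all $y$. Summing over $y$ shows that $\pi'$ is a probability. \qed

\end{document}
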